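# A Short Proof of Sampled-Data Consensus for Fractional-Order Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the memory-compensating sampled-data controller of Li, Wen and Liu for Caputo integrators of order in $(0,1)$ on a strongly connected and balanced digraph. A short, self-contained proof is given that all closed-loop signals are globally bounded and that the states converge to their initial average. Of the two parameter conditions in the original theorem, only the step-size condition is needed. The proof rests on the fact that the memory term is a weighted average of past inputs. It also covers the times between sampling instants, which the original argument does not treat.

## 1 Introduction

In a consensus problem, agents that communicate only with their neighbors must reach a common state. The integer-order theory is surveyed in [1]. Networks of fractional-order agents are studied in [2] under continuous control, and in [3, 4] under sampled-data control.

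The motion of a fractional-order agent during one sampling period depends on every earlier input. In [5], Li, Wen and Liu design a controller that cancels this dependence at the sampling instants. Their theorem asserts boundedness and average consensus on strongly connected, balanced digraphs. It assumes a step-size condition and an infinite family of inequalities coupling the memory weights to a graph eigenvalue.

The only proof of this theorem known to us is the original one, and our comparisons refer to its arXiv version of April 2020. There, the input is bounded by its initial norm through an induction that uses a spectral decay estimate and the coupling inequalities. Consensus of the sampled states is then quoted from [1]. That argument leaves two gaps. The decay estimate and the resulting input bound can fail under the stated hypotheses, and the state between samples is not estimated. In [6], inter-sample trajectories of linear fractional-order systems are enclosed for constrained optimal control over a finite horizon.

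Motivated by these observations, we prove all conclusions of the theorem, for the same controller and graphs, from the step-size condition alone. The simplification is to treat the graph and the memory separately. The graph makes the neighbor feedback summable. The memory only averages past inputs, so the input never exceeds the accumulated feedback. No eigenvalues or comparisons of decay rates are needed. Expanding one square then settles the motion between samples. This last device is borrowed from energy methods for fractional diffusion [7, 8].

Section 2 derives an increment formula and states the problem. Section 3 recalls the controller and proves the theorem. Section 4 compares the result with [5] on ring networks, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Throughout, $0<\alpha<1$.

*Definition 1 [9]:* The fractional integral of a locally integrable function $u$ and the Caputo derivative of a locally absolutely continuous function $x$ are

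$$
I^\alpha u(t)=\frac1{\Gamma(\alpha)}\int_{t_0}^t(t-\tau)^{\alpha-1}u(\tau)\,d\tau,\qquad \mathcal D^\alpha x=I^{1-\alpha}\dot x .
$$

By Fubini's theorem and the beta integral, $I^\alpha I^{1-\alpha}$ is ordinary integration from $t_0$. Hence $\mathcal D^\alpha x=u$ has the usual integral form

$$
x(t)=x(t_0)+I^\alpha u(t), \tag{1}
$$

and solutions are understood in this sense.

Fix a sampling period $h>0$, and let $t_k=t_0+kh$ and $c=h^\alpha/\Gamma(\alpha+1)$. Put $g(s)=s^\alpha-(s-1)^\alpha$ for $s\ge1$. For integers $l\ge1$ and $\theta\in[0,1]$, define

$$
p_l(\theta)=g(l)-g(l+\theta),\qquad p_l=p_l(1)=2l^\alpha-(l+1)^\alpha-(l-1)^\alpha .
$$

*Lemma 1:* Let $x$ satisfy (1) with $u(t)=u_k$ on $[t_k,t_{k+1})$, and set $u_k=0$ for $k<0$. For all $\theta\in[0,1]$ and $k\ge0$,

$$
0\le p_l(\theta)\le p_l,\qquad \sum_{l\ge1}p_l=1, \tag{2}
$$

$$
x(t_k+\theta h)-x(t_k)=c\sum_{l\ge1}p_l(\theta)\,(u_k-u_{k-l}). \tag{3}
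$$

*Proof:* Since $s^\alpha$ is concave, $g$ is decreasing, which gives the inequalities in (2). By telescoping and $\alpha<1$,

$$
\sum_{l=1}^n p_l(\theta)=\theta^\alpha+n^\alpha-(n+\theta)^\alpha\longrightarrow\theta^\alpha\qquad(n\to\infty).
$$

Taking $\theta=1$ completes (2). Evaluating the integral in (1) gives

$$
x(t_k+\theta h)=x(t_0)+c\,\theta^\alpha u_k+c\sum_{l\ge1}g(l+\theta)\,u_{k-l}.
$$

Subtract the case $\theta=0$ and substitute $\theta^\alpha=\sum_{l\ge1}p_l(\theta)$ to obtain (3). ∎

### 2.2 Problem Formulation

Consider $N\ge2$ agents with scalar states and inputs,

$$
\mathcal D^\alpha x_i(t)=u_i(t),\qquad i=1,\dots,N. \tag{4}
$$

These are stacked into $x(t),u(t)\in\mathbb R^N$. From now on, a subscript on $u$ is a sampling index, as in Lemma 1.

The communication digraph $\mathcal G$ has $a_{ij}=1$ if agent $i$ receives the state of agent $j\ne i$, and $a_{ij}=0$ otherwise. Its in-degrees are $\Delta_i=\sum_j a_{ij}$, the largest being $\Delta_{\max}$. Its Laplacian is $\mathcal L=\operatorname{diag}(\Delta_i)-[a_{ij}]$.

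The objectives are, for every initial state: 1) boundedness of all closed-loop signals on $[t_0,\infty)$; 2) convergence of every $x_i(t)$ to $\bar x=\frac1N\sum_jx_j(t_0)$.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm, $I_N$ for the identity matrix and $\mathbf 1$ for the all-ones vector.

*Assumption 1:* Any two vertices of $\mathcal G$ are joined by directed paths in both directions (strong connectivity), and $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$ (balance).

In particular, $\mathcal L\mathbf 1=0$ and $\mathbf 1^{\mathrm T}\mathcal L=0$.

## 3 Distributed Controller Design and Stability Analysis

### 3.1 Distributed Controller Design

We use the controller of [5, (10) and (13)] unchanged. With a gain $\gamma>0$, the input held on $[t_k,t_{k+1})$, $k\ge0$, is

$$
u_k=v_k+\sum_{l\ge1}p_l\,u_{k-l},\qquad v_k=-\gamma\mathcal Lx(t_k), \tag{5}
$$

where $u_j=0$ for $j<0$. We call $v_k$ the neighbor feedback and the sum the memory term. Since the weights sum to one, (5) is equivalent to

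$$
\sum_{l\ge1}p_l\,(u_k-u_{k-l})=v_k. \tag{6}
$$

Thus (3) with $\theta=1$ becomes

$$
x(t_{k+1})=Px(t_k),\qquad P=I_N-\gamma c\,\mathcal L. \tag{7}
$$

### 3.2 Stability Analysis

The following is [5, Theorem 1] with its second parameter condition removed.

*Theorem 1:* Let Assumption 1 hold, and apply the controller (5) to the agents (4) of order $\alpha\in(0,1)$. Suppose that

$$
0<\gamma\frac{h^\alpha}{\Gamma(\alpha+1)}<\frac1{\Delta_{\max}}. \tag{8}
$$

Then, for every initial state, the state, the input and both terms of the controller are bounded for all time, and

$$
\lim_{t\to\infty}x_i(t)=\bar x,\qquad i=1,\dots,N.
$$

In particular, $x_i(t)-x_j(t)\to0$ for all $i,j$.

*Proof:*

*Step 1 (sampled states).* By (8) and balance, $P$ is nonnegative, has positive diagonal, and has all row and column sums equal to one. Convexity of the square gives

$$
\|Py\|^2=\sum_i\Big(\sum_jP_{ij}y_j\Big)^2\le\sum_{i,j}P_{ij}y_j^2=\|y\|^2 .
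$$

Since $P_{ii}>0$, equality forces $y_j=y_i$ whenever $a_{ij}=1$, so that $y$ is a multiple of $\mathbf 1$ by connectivity. By compactness of the unit sphere, $P$ therefore has norm $\rho<1$ on the invariant subspace $\mathbf 1^\perp$. This subspace contains $x(t_0)-\bar x\mathbf 1$, so (7) yields

$$
\|x(t_k)-\bar x\mathbf 1\|\le\rho^k\|x(t_0)-\bar x\mathbf 1\|. \tag{9}
$$

As $v_k=-\gamma\mathcal L\,(x(t_k)-\bar x\mathbf 1)$, the sum $S=\sum_{k\ge0}\|v_k\|$ is finite.

*Step 2 (inputs).* By (2), the memory term has norm at most $\max_{j<k}\|u_j\|$. So the running maximum of the input norms grows by at most $\|v_k\|$ at step $k$, and

$$
\|u_k\|\le\|v_0\|+\dots+\|v_k\|\le S. \tag{10}
$$

Both terms of the controller are then also bounded by $S$.

*Step 3 (between samples).* Let $E_k=\sum_{l\ge1}p_l\|u_k-u_{k-l}\|^2$. The identity $\|a-b\|^2=2a^{\mathrm T}(a-b)+\|b\|^2-\|a\|^2$ and (6) give

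$$
E_k=2u_k^{\mathrm T}v_k+\sum_{l\ge1}p_l\|u_{k-l}\|^2-\|u_k\|^2. \tag{11}
$$

Sum over $k=0,\dots,n$. Each $\|u_j\|^2$ with $0\le j\le n$ receives the coefficient $\sum_{l=1}^{n-j}p_l-1\le0$. Hence, by (10),

$$
\sum_{k=0}^nE_k\le2\sum_{k=0}^n\|u_k\|\,\|v_k\|\le2S^2 .
$$

Thus $0\le E_k\le2S^2$ and $E_k\to0$. For $t\in[t_k,t_{k+1}]$, Lemma 1 and the Cauchy–Schwarz inequality give

$$
\|x(t)-x(t_k)\|\le c\sum_{l\ge1}p_l\|u_k-u_{k-l}\|\le c\sqrt{E_k}. \tag{12}
$$

By (9) and (12), $x(t)$ is bounded and tends to $\bar x\mathbf 1$. ∎

*Remark 1:* In addition to (8), the theorem in [5] requires

$$
\beta^{k+1}+\sum_{l=1}^{k+1}p_l\le1\quad\text{for all }k\ge0, \tag{13}
$$

where $\beta=1-\gamma c\lambda_2$ and $\lambda_2$ is the second smallest eigenvalue of $(\mathcal L+\mathcal L^{\mathrm T})/2$. The single line (10) replaces this condition and the induction built on it. Steps 1 and 2 already give bounded inputs and consensus at the sampling instants, which are the conclusions that the original argument addresses. Step 3 supplies the passage from $t_k$ to all $t$ that the statement requires.

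*Remark 2:* The controller, the function $g$, the increment formula at $\theta=1$ and the reduction (7) are from [5]. The response of a general linear Caputo system to a held input is given in [6, Proposition 1]. Step 1 is a standard averaging argument for the classical result in [1, Theorem 2], and Step 2 is a discrete maximum principle of a familiar kind. Identity (11) is a discrete form of the quadratic "fundamental identity" for memory operators [7, Lemma 2.3]; a related discrete inequality is [8, Lemma 1]. None of these results is assumed above. What is added here is the use of summability in place of (13), and the observation (12) that the dissipation $E_k$ controls the whole motion between samples.

## 4 Illustrative Example

Consider a directed ring in which agent $i$ receives only the state of agent $i+1$ modulo $N$. Here $\Delta_{\max}=1$ and $\lambda_2=1-\cos(2\pi/N)$, and Theorem 1 applies whenever $0<\gamma c<1$. Three cases, each computable by hand, show how the result relates to [5].

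*Case 1: condition (13) is a real restriction.* Let $\alpha=1/2$ and $N\ge6$. At $k=0$, condition (13) demands $\gamma c\lambda_2\ge p_1=2-\sqrt2>1/2$, whereas (8) forces $\gamma c\lambda_2<1/2$. No choice of $\gamma$ and $h$ meets both hypotheses of [5].

*Case 2: the intermediate estimates of [5] can fail.* Let $N=3$, $\alpha=1/5$, $\gamma c=2/3$ and $x(t_0)=[1,0,0]^{\mathrm T}$. Then $\beta=0$, and both (8) and (13) hold. Direct calculation gives

$$
u_0=v_0=\gamma[-1,0,1]^{\mathrm T},\qquad v_1=\tfrac\gamma3[-1,2,-1]^{\mathrm T}.
$$

So the estimate $\|v_1\|\le\beta\|v_0\|$ used in [5, (22)] is false here. Moreover, $v_1$ is orthogonal to $u_0$ and $p_1=2-2^{1/5}>0.85$, so

$$
\|u_1\|^2=\big(\tfrac13+p_1^2\big)\|u_0\|^2>1.05\,\|u_0\|^2 .
$$

The bound $\|u_k\|\le\|u_0\|$ in [5, (18)] therefore fails too. That bound is not part of the theorem's statement, and (10) takes its place.

*Case 3: the samples do not describe the whole motion.* Let $N=2$, $\alpha=1/2$, $\gamma c=1/2$ and $x_1(t_0)\ne x_2(t_0)$. Then $x(t_k)=\bar x\mathbf 1$ for every $k\ge1$, and $u_1=p_1u_0$. Nevertheless, (3) gives

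$$
x(t_1+h/2)-\bar x\mathbf 1=c\Big(\frac{\sqrt6+\sqrt2}{2}-2\Big)u_0\ne0 .
$$

The agents separate between two instants at which they agree exactly. Step 3 shows that such excursions die out.

## 5 Conclusion

The consensus theorem of Li, Wen and Liu has been proved for Caputo integrators of order $\alpha\in(0,1)$ on strongly connected, balanced digraphs, under the step-size condition (8) alone. Averaging over the graph makes the feedback summable, averaging over the past keeps the input bounded, and one quadratic identity extends convergence from the sampling instants to all times.
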